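\documentclass[11pt]{article}

\usepackage[margin=1.02in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}{Question}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\Ber}{\operatorname{Ber}}
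\newcommand{\kl}{\operatorname{kl}}
\newcommand{\SwapReg}{\operatorname{SwapReg}}
\newcommand{\SwapAgn}{\operatorname{SwapAgn}}
\newcommand{\SwapOmni}{\operatorname{SwapOmni}}
\newcommand{\eps}{\varepsilon}

\title{The Minimax Rate of Swap-Agnostic Learning\\ for Every Proper Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A swap-agnostic learner competes with a comparator that picks a new hypothesis
for each value the learner predicts. For binary outcomes, a finite class $\cH$,
and an $L$-Lipschitz proper loss, \citet{oko26} obtains swap regret
$\widetilde O(LT^{1/3}(\log|\cH|)^{2/3})$ and the corresponding offline rate.

We determine the minimax rate of every proper loss with continuous Bayes risk,
including unbounded and discontinuous losses. There is an explicit function
$\rho_\ell$, computed from the curvature of the loss, such that for classes of
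size $2^d$ the minimax swap regret is $\Theta(T\rho_\ell(T/d))$ and the minimax
excess risk from $m$ samples is $\Theta(\rho_\ell(m/d))$. The constants do not
depend on the loss, and no logarithms are hidden. In particular, $L$ can be
replaced by a weighted $L^{3/2}$ norm of the curvature, and the $T^{1/3}$ rate
holds if and only if this norm is finite. It is finite for the log loss.

We also give one learner that does not know the loss and attains these rates for
all losses at once, with a polylogarithmic term added to $d$. Offline it works
for every finite class. Online it needs either finite-valued hypotheses or
finite curvature norm. It yields $\widetilde O(T^{1/3}(\log|\cH|)^{2/3})$ swap
omniprediction for all mixable proper losses. The proofs combine second-order
multicalibration on an adaptive grid with the Hardy--Littlewood maximal
inequality.
\end{abstract}

\tableofcontents

\section{Introduction}

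An agnostic learner has to match the best single hypothesis in a class $\cH$. A
user who sees the learner's forecast can do more than follow one hypothesis: she
can decide which hypothesis to consult on the basis of that forecast.
Swap-agnostic learning \citep{gkr23} requires that she gain little by doing so.
Online, for forecasts $p_t$ of binary outcomes $y_t$ in contexts $x_t$, her gain
is
\[
  \SwapReg_T(\ell,\cH)=\sup_{\phi:[0,1]\to\cH}\ \sum_{t=1}^T
  \big[\ell(p_t,y_t)-\ell(\phi(p_t)(x_t),y_t)\big].
\]
Offline, the sum becomes an expectation over a fresh example.

The main theorem of \citet{oko26} treats a proper loss whose partial losses are
$L$-Lipschitz. It gives swap regret $\widetilde O(LT^{1/3}(\log|\cH|)^{2/3})$ and
excess risk $\widetilde O(L(\log|\cH|/m)^{2/3})$. The accompanying lower bound
settles the online exponent of $T$ for the half-Brier loss.

The constant $L$ records only the largest curvature of the loss. It is infinite
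for the log loss, and it does not distinguish a loss that is sharply curved
everywhere from one that is sharply curved near a single decision threshold.

\begin{question}[The rate of a given loss]
What is the minimax rate of swap-agnostic learning for an arbitrary proper loss,
jointly in the loss, the size of the class, and the number of examples?
\end{question}

Different losses call for different prediction grids. The Brier loss favors a
uniform grid, while a threshold loss needs accuracy at only one point. This
matters when the loss is unknown at training time.

\begin{question}[All losses at their own rates]
Can a single predictor attain the minimax rate of every proper loss?
\end{question}

We answer the first question up to universal constants. We answer the second
positively up to an additive polylogarithmic term in $\log|\cH|$. Online, this
requires a restriction on the class or the loss, and some such restriction is
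known to be necessary.

\subsection{Contributions}

\paragraph{The rate of every proper loss.}
Let $\mu_\ell$ be the second derivative, as a measure, of the negative Bayes risk.
For a dyadic interval $I\subseteq[0,1]$ with midpoint $p_I$, define its
\emph{cost} and its \emph{stake} by
\begin{equation}
  c(I)=\frac{4p_I(1-p_I)}{|I|^2},
  \qquad
  S_\ell(I)=\int_I\min\{|I|,v,1-v\}\,d\mu_\ell(v).
  \label{eq:cost-stake}
\end{equation}
Then put
\begin{equation}
  W_\ell(\eps)=\sum_{I:\,S_\ell(I)>\eps}c(I),
  \qquad
  \rho_\ell(n)=\inf\{\eps>0:W_\ell(\eps)\le n\}.
  \label{eq:rate}
\end{equation}
For classes of size $2^d$, the minimax rates are
\[
  \Theta\big(T\rho_\ell(T/d)\big)\ \text{ online},
  \qquad
  \Theta\big(\rho_\ell(m/d)\big)\ \text{ offline},
\]
for all $T,m\ge d\ge1$, with constants independent of $\ell$
(Theorem~\ref{thm:main}). One fixed class of size $2^d$ is hard for every loss,
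already on i.i.d.\ data.

\paragraph{What replaces the Lipschitz constant.}
If $\mu_\ell$ has density $w_\ell$, let
\begin{equation}
  \|\ell\|_*=\Big(\int_0^1w_\ell(v)^{3/2}\,v(1-v)\,dv\Big)^{2/3},
  \label{eq:norm}
\end{equation}
and otherwise let $\|\ell\|_*=\infty$. The minimax swap regret is
$O(\|\ell\|_*T^{1/3}d^{2/3})$. For each loss with finite norm, this is tight once
$T/d$ is large. If the norm is infinite, the $T^{1/3}$ rate is unattainable
(Theorem~\ref{thm:norm}). An $L$-Lipschitz loss has $\|\ell\|_*=O(L)$, and if it
also takes values in $[-1,1]$ then $\|\ell\|_*=O(L^{1/3})$. The log loss has
$\|\ell\|_*=\pi^{2/3}$. Every fixed proper loss with values in $[-1,1]$ has swap
regret $O(\sqrt{Td})$, with no restriction on the values of the hypotheses.

\paragraph{One learner for all losses.}
For every finite class, one offline learner has excess risk
$O(\rho_\ell(m/\Lambda))$ for all proper losses simultaneously, where
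$\Lambda=O(\log|\cH|+\log^2m)$ at constant confidence. This is the minimax rate
up to a constant whenever $\log|\cH|\ge\log^2m$. The online analogue holds with
$\Lambda=O(\log|\cH|+\log T\log(2K))$ if each hypothesis takes $K$ values
(Theorem~\ref{thm:universal}). In both results the comparator may also change the
loss from one prediction value to the next, among the losses whose curvature is
dominated by $\mu_\ell$. For arbitrary real-valued hypotheses we deduce online
swap omniprediction at rate $\widetilde O(\beta^{-1}T^{1/3}(\log|\cH|)^{2/3})$ for
all $\beta$-mixable proper losses (Corollary~\ref{cor:mixable}).

\subsection{Technical overview}

The cost $c(I)$ is roughly the number of coin flips needed to distinguish the
endpoints of $I$. The stake $S_\ell(I)$ is roughly the loss incurred by not being
able to resolve probabilities at that scale. Formula~\eqref{eq:rate} says that,
to reach excess risk $\eps$, a swap-agnostic learner must pay $d$ times the
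\emph{sum} of the costs of all intervals with stake above $\eps$.

Our algorithm predicts midpoints of dyadic intervals. It splits $I$ after using
it $\Lambda c(I)$ times, where $\Lambda\approx\log|\cH|$. The intervals it uses
therefore form a tree $\cT$ of total cost $O(T/\Lambda)$. At each midpoint it
enforces second-order multicalibration with additive error $O(\Lambda)$.

To turn this into a regret bound, \citet{oko26} uses a quadratic-growth
inequality with one global constant. A general proper loss has no such constant.
We prove a local version at each interval $I$, with a slack of order $1/c(I)$ that
the splitting rule pays for. Its constant $M_I(\ell)$ is a maximal function of the
curvature, restricted to scales above $|I|$, and it is always finite. The regret
at the value $p_I$ is then $O(\Lambda M_I(\ell))$. The main estimate is that, for
every tree and every $\eps>0$,
\[
  \sum_{I\in\cT}M_I(\ell)\lesssim\eps\Big(\sum_{I\in\cT}c(I)+W_\ell(\eps)\Big).
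\]
Decomposing the loss into threshold losses and adding their regrets would
introduce a harmonic sum. The discrete Hardy--Littlewood inequality in $\ell^2$
avoids that logarithm.

For the lower bound, we place $d$ independent testing problems at each of many
well-separated intervals of high stake. A forecast near the right interval tells
the comparator which interval is in play, and the comparator answers with the
true mean. Any other forecast is worse than every hypothesis.

Finally, the splitting rule does not depend on the loss, and the test that a loss
needs at $p_I$ is always a monotone function of $h(x)$. Randomized rounding to
powers of two expresses each such test as an average of monotone staircases with
$O(\log T)$ steps. Controlling the staircases controls all losses.

\subsection{Relation to prior work}

Swap-agnostic learning and swap omniprediction are due to \citet{gkr23}. Online
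rates were studied by \citet{garg24} and \citet{lss25a}. The closest work is
\citet{oko26}. We adopt its plan of cancelling a second-order multicalibration
term against the drift of a proper loss, and its use of historical predictors for
the offline problem. Beyond a single Lipschitz loss, that paper obtains the same
exponents simultaneously for convex Lipschitz proper losses. For all Lipschitz
proper losses its offline bound has an additional $m^{-1/2}$ term. For all
bounded proper losses it gives square-root rates when the hypotheses have finite
range, and it asks whether this assumption can be removed. We remove the
$m^{-1/2}$ term, and we remove the range assumption offline and for any known
loss.

\citet{llr26} show that the range assumption cannot simply be dropped online when
the loss is unknown: with two real-valued hypotheses, every forecaster has linear
regret for some bounded proper loss. They also obtain \emph{external} regret
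$\widetilde O(\beta^{-1}T^{1/3}(\log|\cH|)^{2/3})$ for all $\beta$-mixable proper
losses. Their second-order correction is scaled by the Bernoulli variance, as is
ours. Corollary~\ref{cor:mixable} gives this rate against a comparator that swaps
both the hypothesis and the loss.

Without contexts, $\widetilde O(T^{1/3})$ swap regret bounds are known for the
squared loss \citep{fish25} and for smooth losses and the log loss
\citep{lss25b}. \citet{hw24} obtain $\widetilde O(\sqrt T)$ for all bounded proper
losses. \citet{flms26} ask our two questions for external regret against constant
predictions, and answer them up to a $\log T$ factor for binary outcomes. That
problem has different rates; for example, it is logarithmic for the Brier loss.

Splitting dyadic prediction cells according to their use is the idea of
\citet{hmrz26}; see also the multi-scale binning of \citet{hsw26}. Choosing
forecasts so that a mixture of exponential processes does not grow is defensive
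forecasting \citep{cv09}. Refining dyadic intervals until a set function falls
below a threshold is classical in approximation theory \citep{bs67}. Hard
instances with many probability levels, each slightly perturbed or hinted by the
context, appear in \citet{clnr26}, \citet{hty26}, and \citet{llr26}. Our lower
bound extracts such an instance from an arbitrary curvature measure and applies
Assouad's method \citep[Chapter~2]{tsy09}.

\section{Preliminaries}

Logarithms are natural unless a base is shown, and $\log_+=\max\{\log,0\}$. The
letters $C,C_0,C_1$ denote universal constants.

\subsection{Swap-agnostic learning}

Let $\cH$ be a finite class of measurable functions $\cX\to[0,1]$. An offline
learner receives $m$ i.i.d.\ examples from a distribution $\cD$ on
$\cX\times\{0,1\}$ and returns a randomized predictor $\hat p$. With
$(X,Y)\sim\cD$ and $p\sim\hat p(X)$, its excess risk is
\[
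  \SwapAgn_\cD(\ell,\cH)=\sup_{\phi:[0,1]\to\cH}
  \E\big[\ell(p,Y)-\ell(\phi(p)(X),Y)\big],
\]
where $\phi$ is measurable.

\subsection{Online protocol and swap regret}

In round $t$ the learner sees $x_t$, announces a distribution $\psi_t$, draws
$p_t\sim\psi_t$, and sees $y_t\in\{0,1\}$. The environment may adapt to the past,
and $y_t$ may depend on $\psi_t$ but not on the draw $p_t$. Swap regret was
defined in the introduction. In both settings, a learner with infinite loss has
infinite regret by convention.

Our lower bounds allow arbitrary predictions in $[0,1]$. Our algorithms use
interior points of a uniform grid of size $O(T)$.

\subsection{Proper losses and their curvature}

Let $\ell:[0,1]\times\{0,1\}\to\R\cup\{+\infty\}$ be finite except possibly at
$(0,1)$ and $(1,0)$, and write $L_q(p)=\E_{Y\sim\Ber(q)}\ell(p,Y)$. In this paper
a \emph{proper loss} is such a function for which
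\[
  D(q,p):=L_q(p)-L_q(q)\ge0\quad\text{for all }p,q,
\]
and for which $F(q)=-L_q(q)$ is continuous on $[0,1]$. The function $F$ is convex,
so continuity is a condition only at the endpoints. It is automatic for bounded
losses.

The \emph{curvature measure} $\mu=\mu_\ell$ is the distributional second
derivative of $F$ on $(0,1)$. We use the representation of \citet{sch89} in the
following form. For $v\in(0,1)$, the number $\ell(v,0)-\ell(v,1)$ is a subgradient
of $F$ at $v$. It therefore equals $F'(v-)+\tau_v\mu(\{v\})$ for some
$\tau_v\in[0,1]$. Let $\chi_v(p)$ equal $0$, $\tau_v$, or $1$ according as $p<v$,
$p=v$, or $p>v$. Taylor's formula for $F$ around $p\in(0,1)$, evaluated at $0$ and
$1$, gives
\begin{equation}
  \ell(p,0)=\ell(0,0)+\int v\chi_v(p)\,d\mu(v),
  \qquad
  \ell(p,1)=\ell(1,1)+\int(1-v)(1-\chi_v(p))\,d\mu(v).
  \label{eq:schervish}
\end{equation}
Taking $p=1/2$ shows that $\int\min\{v,1-v\}\,d\mu<\infty$.

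Properness makes the partial losses monotone, so $\ell(1,0)$ and $\ell(0,1)$ are at
least the values given by \eqref{eq:schervish}. We may assume equality. Indeed,
our algorithms never predict $0$ or $1$, and the comparators in our lower bound
almost surely never incur these two values. Then
\begin{align}
  \ell(p,y)-\ell(z,y)&=\int(y-v)\big(\chi_v(z)-\chi_v(p)\big)\,d\mu(v)
  &&(0<p<1,\ 0\le z\le1),
  \label{eq:difference}\\
  D(q,p)&=\int|q-v|\,\big|\chi_v(q)-\chi_v(p)\big|\,d\mu(v)
  &&(0\le p,q\le1).
  \label{eq:divergence}
\end{align}

\subsection{Dyadic cells}

A \emph{cell} is a closed interval $I=[k2^{-j},(k+1)2^{-j}]\subseteq[0,1]$, with
\emph{depth} $j$ and \emph{index} $k$. Its children are its two halves. Distinct
cells have distinct midpoints. Write $s_I=p_I(1-p_I)$. The cost in
\eqref{eq:cost-stake} is the integer $(2k+1)(2^{j+1}-2k-1)$, and
$|I|^{-1}\le c(I)\le|I|^{-2}$. The cost $c(\cT)$ of a set of cells is the sum of
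their costs.

A \emph{tree} is a finite set of cells closed under taking parents. The
\emph{frontier} of a nonempty tree consists of the cells outside it whose parent
is in it. These cells tile $[0,1]$. Given $\ell$ and $\eps>0$, a cell is
\emph{heavy} if $S_\ell(I)>\eps$ and \emph{light} otherwise. If $I$ contains
neither $0$ nor $1$, then $S_\ell(I)=|I|\mu(I)$.

\begin{lemma}[Costs and stakes]
\label{lem:cells}
\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item Each child of $I$ costs at least $2c(I)$, and the two together cost at most
$8c(I)$. An adjacent cell of the same length costs at most $3c(I)$.
\item The heavy cells form a tree, and $W_\ell(\eps)$ is at most twice the cost of
the inclusion-minimal heavy cells.
\item For all $n\ge1$, $\rho_\ell(n)/4\le\rho_\ell(2n)\le\rho_\ell(n)<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cells}]
(i) The function $p(1-p)$ is concave and nonnegative. The midpoint of a child is
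the average of $p_I$ and an endpoint of $I$, and $p_I$ is the average of the
children's midpoints. This gives the first two claims. The right neighbor has
midpoint in $[p_I,3p_I]$, and the left neighbor is symmetric.

(ii) The stake is monotone under inclusion. It is at most
$\int_{(0,1)}\min\{|I|,v,1-v\}\,d\mu$, which is finite and tends to $0$ with $|I|$
by dominated convergence. So the heavy cells form a tree. Each one contains a
minimal one, and by (i) costs at least halve on passing to a parent.

(iii) If $I',I''$ are the children of $I$, then
$S_\ell(I)\le2S_\ell(I')+2S_\ell(I'')$. A cell with stake above $\eps$ thus has a
child with stake above $\eps/4$. Hence $W_\ell(\eps/4)\ge2W_\ell(\eps)$, which
gives the first inequality. The rest follows because $W_\ell$ is nonincreasing
and vanishes for $\eps\ge S_\ell([0,1])$.
\end{proof}

\section{Second-Order Multicalibration on an Adaptive Grid}
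\label{sec:engine}

This section does not involve a loss. For a cell $I$, a number
$u\in[-\frac18,\frac18]$, and an outcome $y$, define the \emph{score}
\begin{equation}
  \xi_I(u,y)=(y-p_I)u-8s_Iu^2+\frac1{8c(I)}\ \le\ \frac14.
  \label{eq:score}
\end{equation}
The first two terms compare bias with variance-weighted mass. The last term
leaves room for the slack in Lemma~\ref{lem:growth} below. For a \emph{test}
$g:\cX\to[-\frac18,\frac18]$, the total score at the value $p_I$ is
\[
  \Xi_I(g)=\sum_{t:\,p_t=p_I}\xi_I(g(x_t),y_t)\ \text{ online},
  \qquad
  \Xi^\cD_I(g)=m\,\E\big[\1\{p=p_I\}\,\xi_I(g(X),Y)\big]\ \text{ offline}.
\]

\subsection{Algorithm}

Algorithm~\ref{alg:main} takes an integer $1\le\Lambda\le T$. For each cell it
also takes a nonempty test class $\cG_I$ with $\log|\cG_I|\le\Lambda$ and a
\emph{price} $\theta_I\ge0$, both fixed in advance. The prices let us avoid a union
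bound over cells. Let $\cT$ be the random tree of cells that are ever active.

\begin{algorithm}[ht]
\caption{Second-order multicalibration with cell splitting}
\label{alg:main}
\begin{algorithmic}[1]
\State Make $[0,1]$ the only active cell, and set $Q_I(g)=1/|\cG_I|$ for all $I$
and $g\in\cG_I$
\For{$t=1,\dots,T$}
  \State Observe $x_t$. For each active $I$ and $y\in\{0,1\}$, let
  \[
    \Phi_t(I,y)=\theta_I\sum_{g\in\cG_I}Q_I(g)
    \left(\frac{e^{-1/c(I)}}{1-\xi_I(g(x_t),y)}-1\right)
  \]
  \State Choose $\psi_t$ on the active cells with
  $\E_{I\sim\psi_t}\Phi_t(I,y)\le0$ for both values of $y$
  \State Draw $I\sim\psi_t$, predict $p_t=p_I$, and observe $y_t$
  \State Multiply each $Q_I(g)$ by $e^{-1/c(I)}/(1-\xi_I(g(x_t),y_t))$
  \If{$I$ has now been drawn $\Lambda c(I)$ times}
    \State Deactivate $I$ and activate its children
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

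\begin{theorem}[Online second-order control]
\label{thm:online}
Algorithm~\ref{alg:main} is well defined, and $c(\cT)\le9T/\Lambda$ always. There
are random variables $Z_I>0$ with
\begin{equation}
  \E\sum_{I\in\cT}\theta_IZ_I\le\E\sum_{I\in\cT}\theta_I
  \label{eq:budget}
\end{equation}
such that, for all $I\in\cT$ and $g\in\cG_I$,
\begin{equation}
  \Xi_I(g)\le3\Lambda+2\log_+Z_I.
  \label{eq:control}
\end{equation}
\end{theorem}

The proof rests on a one-round inequality.

\begin{lemma}[One-round inequality]
\label{lem:one-round}
If $q\in I$, $Y\sim\Ber(q)$, and $|u|\le1/8$, then
$\E[(1-\xi_I(u,Y))^{-1}]\le e^{1/c(I)}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:one-round}]
Write $p,s,c,r$ for $p_I,s_I,c(I),|I|$, and $\xi=\xi_I(u,Y)$. Since $q\le2p$ and
$1-q\le2(1-p)$,
\[
  \E(Y-p)^2=q(1-p)^2+(1-q)p^2\le2s.
\]
Also $8su^2\le\frac12\sqrt s\,|u|$. So
$(\E\xi^2)^{1/2}\le(\sqrt2+\frac12)\sqrt s\,|u|+\frac1{8c}$. Using
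$(x+x')^2\le\frac43x^2+4x'^2$ and $c\ge1$, we get
$\frac43\E\xi^2\le7su^2+\frac1{12c}$. Next, $\xi\le1/4$ implies
$(1-\xi)^{-1}\le1+\xi+\frac43\xi^2$. As $|q-p|\le r/2$,
\[
  \E\frac1{1-\xi}\le1+\frac{r|u|}2-su^2+\frac5{24c}
  \le1+\frac{r^2}{16s}+\frac5{24c}=1+\frac{11}{24c}\le e^{1/c}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
Every $q\in[0,1]$ lies in an active cell $I$, and Lemma~\ref{lem:one-round} gives
$\E_{y\sim\Ber(q)}\Phi_t(I,y)\le0$. The minimax theorem therefore supplies
$\psi_t$. We fix a measurable rule for choosing it.

Each split cell $I$ uses $\Lambda c(I)$ rounds, so the split cells have total cost
at most $T/\Lambda$. Every cell of $\cT$ other than the root is a child of a split
cell. By Lemma~\ref{lem:cells}(i), $c(\cT)\le1+8T/\Lambda\le9T/\Lambda$.

Consider $\sum_I\theta_I\big(\sum_gQ_I(g)-1\big)$, summed over the finitely many
cells of depth at most $T$. It starts at zero. Its increment in round $t$ is
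$\Phi_t(I,y_t)$ for the drawn cell $I$, which has nonpositive conditional mean.
Let $Z_I$ be the final value of $\sum_gQ_I(g)$. Since $Z_I=1$ for $I\notin\cT$, we
obtain \eqref{eq:budget}.

Finally, $(1-\xi)^{-1}\ge e^\xi$, and $I$ is drawn at most $\Lambda c(I)$ times.
Hence $Z_I\ge Q_I(g)\ge\exp(\Xi_I(g)-2\Lambda)$, which implies \eqref{eq:control}.
\end{proof}

\subsection{Offline conversion}

Run Algorithm~\ref{alg:main} on $T=m$ i.i.d.\ examples. The history before round
$t$ determines a rule $x\mapsto\psi_t(x)$. On input $x$, the \emph{historical
predictor} picks $t\in[m]$ uniformly, draws $I\sim\psi_t(x)$, and outputs $p_I$.
All its predictions are midpoints of cells in $\cT$.

\begin{theorem}[Offline second-order control]
\label{thm:offline}
For the historical predictor, there are random variables $Z_I>0$ satisfying
\eqref{eq:budget} such that \eqref{eq:control} holds with $\Xi_I^\cD$ in place of
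$\Xi_I$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:offline}]
Fix $I$. Let $\zeta_t(g)=\1\{p_t=p_I\}\xi_I(g(x_t),y_t)$, and let
$\bar\zeta_t(g)$ be its mean given the history before $x_t$. Then
$\sum_t\bar\zeta_t(g)=\Xi_I^\cD(g)$. Let $Z_I'$ be the final value of
$\sum_gQ_I(g)$, and put
\[
  Z_I''=\frac1{|\cG_I|}\sum_{g\in\cG_I}\prod_{t=1}^m
  (1-\zeta_t(g))\,e^{\bar\zeta_t(g)}.
\]
Each factor is positive and has conditional mean
$(1-\bar\zeta_t)e^{\bar\zeta_t}\le1$, so $\E Z_I''\le1$. If $I\notin\cT$, then
$\zeta_t=\bar\zeta_t=0$ for all $t$ and $Z_I''=1$. Thus \eqref{eq:budget} holds for
$Z_I''$. It holds for $Z_I'$ by the previous proof, and hence for
$Z_I=(Z_I'+Z_I'')/2$.

Now multiply the terms indexed by $g$ in $Z_I'$ and $Z_I''$. The factors
$1-\zeta_t(g)$ cancel, leaving
\[
  Z_I^2\ge Z_I'Z_I''\ge|\cG_I|^{-2}\exp\big(\Xi_I^\cD(g)-\Lambda\big)
  \ge\exp\big(\Xi_I^\cD(g)-3\Lambda\big).\qedhere
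\]
\end{proof}

\section{A Single Proper Loss}
\label{sec:single}

For an integer $d\ge1$, let $\cX_d=[0,1]^2\times[d]$ and
\[
  \cH_d=\big\{h_\sigma:\sigma\in\{-,+\}^d\big\},
  \qquad h_\sigma(q_-,q_+,j)=q_{\sigma_j}.
\]

\begin{theorem}[The minimax rate]
\label{thm:main}
There is a universal constant $C$ such that every proper loss $\ell$ satisfies the
following.
\begin{enumerate}[label=(\alph*)]
\item Let $\cH$ be finite and let $\Lambda\ge\max\{1,\log|\cH|\}$ be an integer.
For $T,m\ge\Lambda$ there are learners with
\[
  \SwapReg_T(\ell,\cH)\le CT\rho_\ell(T/\Lambda),
  \qquad
  \SwapAgn_\cD(\ell,\cH)\le C\rho_\ell(m/\Lambda).
\]
Each bound holds in expectation and with probability at least $1-e^{-\Lambda}$.
\item For $T,m\ge d\ge1$, every online or offline learner has an i.i.d.\ data
distribution under which, respectively,
\[
  \E\SwapReg_T(\ell,\cH_d)\ge C^{-1}T\rho_\ell(T/d),
  \qquad
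  \E\SwapAgn_\cD(\ell,\cH_d)\ge C^{-1}\rho_\ell(m/d).
\]
\end{enumerate}
\end{theorem}

For $|\cH|\le2^d$ we can take $\Lambda=d$, so the two parts match. Part (a) is
proved in Sections~\ref{sec:growth}--\ref{sec:assemble} and part (b) in
Section~\ref{sec:lower}.

\subsection{Local quadratic growth}
\label{sec:growth}

\begin{definition}[Maximal curvature at a cell]
For a cell $I$ with midpoint $p$, let $M_I(\ell)=\max\{M_I^+,M_I^-\}$, where
\[
  M_I^+=\sup_{z\in[p,1]}\frac{z\int_{[p,z]}(1-v)\,d\mu(v)}{z-p+|I|},
  \qquad
  M_I^-=\sup_{z\in[0,p]}\frac{(1-z)\int_{[z,p]}v\,d\mu(v)}{p-z+|I|}.
\]
\end{definition}

These numbers are finite and are monotone in $\mu$. The reflection
$v\mapsto1-v$ exchanges the two expressions.

\begin{lemma}[Local quadratic growth]
\label{lem:growth}
For every proper loss $\ell$ and cell $I$, there is a nondecreasing function
$g=g_{\ell,I}:[0,1]\to[-\frac18,\frac18]$ such that, for all $z\in[0,1]$ and
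$y\in\{0,1\}$,
\begin{equation}
  \ell(p_I,y)-\ell(z,y)\le400\,M_I(\ell)\big[\xi_I(g(z),y)-8s_Ig(z)^2\big].
  \label{eq:growth}
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
Write $p,s,c,r,M$ for $p_I,s_I,c(I),|I|,M_I(\ell)$. If $M=0$ then $\mu=0$, and we
take $g=0$. Otherwise, fix $z\ge p$ and define a nonnegative measure on $[p,1)$ by
\[
  d\nu_z(v)=\frac{1-v}{(1-p)M}\big(\chi_v(z)-\chi_v(p)\big)\,d\mu(v).
\]
Its total mass $a=a(z)$ is nondecreasing in $z$, and $a(p)=0$. The definition of
$M$ gives, for $v\in[p,1]$,
\[
  \nu_z([p,v])\le\frac{v-p+r}{v(1-p)}\le\frac{v-p+r}s.
\]
The first inequality at $v=1$ shows that $a\le3$, because $r\le2(1-p)$. The outer
inequality remains true for $v>1$, so
\[
  \int(v-p)\,d\nu_z=\int_0^\infty\big(a-\nu_z([p,p+x])\big)\,dx
  \ge\int_0^\infty\Big(a-\frac{x+r}s\Big)_+dx=\frac{(sa-r)_+^2}{2s}=:b.
\]
For $v\in[p,1)$ we have
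$\frac{v(1-p)}{1-v}=p+\frac{v-p}{1-v}\ge p+\frac{v-p}{1-p}$. Therefore
\eqref{eq:difference} gives
\[
  \frac{\ell(p,1)-\ell(z,1)}M=(1-p)a,
  \qquad
  \frac{\ell(p,0)-\ell(z,0)}M=-\int\frac{v(1-p)}{1-v}\,d\nu_z\le-pa-\frac b{1-p}.
\]
With $f=a+b/(1-p)$, the two cases combine into
\[
  \ell(p,y)-\ell(z,y)\le M\big[(y-p)f-b\big].
\]

The number $f$ is nondecreasing in $z$ and vanishes at $z=p$. Since $b\le sa^2/2$,
we have $f\le\frac52a\le\frac{15}2$. Since $(sa)^2\le2(sa-r)_+^2+2r^2$,
\[
  b\ge\frac{sa^2}4-\frac{r^2}{2s}\ge\frac{sf^2}{25}-\frac2c.
\]
Setting $g(z)=f/400$ yields
\[
  \ell(p,y)-\ell(z,y)\le400M\Big[(y-p)g(z)-16sg(z)^2+\frac1{200c}\Big],
\]
which implies \eqref{eq:growth}. For $z\le p$, apply this construction to the
reflected loss $\ell(1-\cdot,1-\cdot)$ and the reflected cell, and negate the
result. The two pieces vanish at $p$ and together form a nondecreasing function.
\end{proof}

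\subsection{Summing the maximal curvatures}

We use the discrete maximal inequality of \citet{hl30}. For nonnegative numbers
$u_1,\dots,u_N$, let $u_j^*$ be their largest average over a block of consecutive
indices containing $j$. The inequality states that
$\sum_j(u_j^*)^2\le C\sum_ju_j^2$ for a universal constant $C$.

\begin{lemma}[Tree inequality]
\label{lem:tree}
There is a universal $C_0$ such that, for every proper loss, nonempty tree $\cT$,
and $\eps>0$,
\[
  \sum_{I\in\cT}M_I(\ell)\le C_0\,\eps\big(c(\cT)+W_\ell(\eps)\big).
\]
In particular, if $c(\cT)\le9n$ then
$\sum_{I\in\cT}M_I(\ell)\le10C_0\,n\rho_\ell(n)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
The second claim follows from the first by letting $\eps\downarrow\rho_\ell(n)$.
For the first, it suffices by reflection to bound $\sum_IM_I^+$.

Let $\cU$ be the union of $\cT$ and the heavy cells. List its frontier from left to
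right as $J_1,\dots,J_N$. These cells are light. Write $r_j$ and $p_j$ for the
length and midpoint of $J_j$, and put
\[
  u_j=\frac{\sqrt{p_j(1-p_j)}}{r_j},
  \qquad
  \omega_j=\sqrt{\frac{1-p_j}{p_j}}.
\]
Then $\omega_j$ is decreasing, $\omega_ju_j=(1-p_j)/r_j$, and
$\omega_j/u_j=r_j/p_j$. Since $c(J_j)=4u_j^2$, Lemma~\ref{lem:cells}(i) gives
\begin{equation}
  \sum_ju_j^2\le2c(\cU)\le2\big(c(\cT)+W_\ell(\eps)\big).
  \label{eq:frontier}
\end{equation}
For $j\ge2$ and $v\in J_j$, we have $v\ge r_j$ and $\max\{r_j,1-v\}\le2(1-p_j)$.
Thus $r_j(1-v)\le2(1-p_j)\min\{r_j,v,1-v\}$, and lightness gives
\begin{equation}
  \int_{J_j}(1-v)\,d\mu\le2\eps\,\omega_ju_j.
  \label{eq:light}
\end{equation}

Fix $I\in\cT$. Its midpoint $p$ is the left endpoint of some $J_i$ with $i\ge2$ and
$r_i\le|I|$. Different cells $I$ give different indices $i$. With
$A_I(z)=\int_{[p,z]}(1-v)\,d\mu$, writing $z=(z-p)+p$ gives
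\begin{equation}
  M_I^+\le A_I(1)+\sup_{z\in[p,1]}\frac{pA_I(z)}{z-p+|I|}.
  \label{eq:two-terms}
\end{equation}

\emph{The first term.} By convexity of $v^{-1/2}$,
\[
  \sum_{l<j}\frac1{u_l}
  \le\frac1{\sqrt{1-p_j}}\sum_{l<j}\frac{r_l}{\sqrt{p_l}}
  \le\frac1{\sqrt{1-p_j}}\int_0^{p_j}\frac{dv}{\sqrt v}=\frac2{\omega_j}.
\]
Cauchy--Schwarz gives $(j-1)^2\le(\sum_{l<j}u_l)(2/\omega_j)$, so
$(j-1)\omega_j\le2u_{j-1}^*$ for $j\ge2$. By \eqref{eq:light},
\[
  \sum_{I\in\cT}A_I(1)\le2\eps\sum_{j\ge2}(j-1)\omega_ju_j
  \le4\eps\sum_{j\ge2}u_{j-1}^*u_j\le4\eps\sum_j(u_j^*)^2.
\]

\emph{The second term.} Let $\Omega_k=\sum_{j=i}^k\omega_j$. Because $\omega_j$
decreases, summation by parts gives $\sum_{j=i}^k\omega_ju_j\le u_i^*\Omega_k$ for
every $k\ge i$. Suppose $z\in J_k$ with $k\ge i$, and let $k'=\max\{i,k-1\}$. Then
$\Omega_k\le2\Omega_{k'}$, and \eqref{eq:light} gives
\[
  A_I(z)\le2\eps u_i^*\Omega_k\le4\eps u_i^*\Omega_{k'}.
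\]
On the other hand, $z-p+|I|\ge\sum_{j=i}^{k'}r_j$, and $p\le p_j$ for $j\ge i$. By
Cauchy--Schwarz,
\[
  \frac{z-p+|I|}p\ge\sum_{j=i}^{k'}\frac{\omega_j}{u_j}
  \ge\frac{\Omega_{k'}^2}{\sum_{j=i}^{k'}\omega_ju_j}\ge\frac{\Omega_{k'}}{u_i^*}.
\]
The supremum in \eqref{eq:two-terms} is therefore at most $4\eps(u_i^*)^2$.

Together these bounds give $\sum_{I\in\cT}M_I^+\le8\eps\sum_j(u_j^*)^2$. The
maximal inequality and \eqref{eq:frontier} finish the proof.
\end{proof}

\subsection{Assembling the upper bound}
\label{sec:assemble}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Run Algorithm~\ref{alg:main} with tests $\cG_I=\{g_{\ell,I}\circ h:h\in\cH\}$ and
prices $\theta_I=M_I(\ell)$. Let $n=T/\Lambda$ and $\bar M=10C_0n\rho_\ell(n)$. By
Theorem~\ref{thm:online} and Lemma~\ref{lem:tree},
$\sum_{I\in\cT}\theta_I\le\bar M$ always, and so
$\E\sum_{I\in\cT}\theta_IZ_I\le\bar M$. Lemma~\ref{lem:growth} and
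\eqref{eq:control} give
\[
  \SwapReg_T(\ell,\cH)\le400\sum_{I\in\cT}\theta_I\max_{g\in\cG_I}\Xi_I(g)
  \le400\sum_{I\in\cT}\theta_I(3\Lambda+2\log_+Z_I).
\]
Since $\log_+Z\le Z$, the expectation is at most $2000\Lambda\bar M$.

By Markov's inequality, $e^{-\Lambda}\sum_{I\in\cT}\theta_IZ_I\le\bar M$ with
probability at least $1-e^{-\Lambda}$. On this event, the bound
$\log_+Z\le\Lambda+e^{-\Lambda}Z$ shows that the regret is at most
$2800\Lambda\bar M$. As $\Lambda\bar M=10C_0T\rho_\ell(T/\Lambda)$, the online
claims follow. With Theorem~\ref{thm:offline}, the same inequalities bound
$m\SwapAgn_\cD(\ell,\cH)$ for the historical predictor.
\end{proof}

\subsection{Lower bounds}
\label{sec:lower}

We first turn the heavy cells into separated testing problems. Write $\kl(q,q')$
for the Kullback--Leibler divergence of $\Ber(q)$ with respect to $\Ber(q')$.

\begin{lemma}[Separated testing problems]
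\label{lem:hard}
Suppose $W=W_\ell(\eps)\ge2^{25}$. There are a partition of $[0,1]$ into finitely
many intervals $B_i$, a probability vector $(\pi_i)$, and points $q_-^i<q_+^i$ in
$B_i$ such that, for every $i$:
\begin{enumerate}[label=(\roman*),nosep]
\item $D(q_-^i,p)+D(q_+^i,p)\ge\eps/2$ for every $p\in[0,1]$;
\item $\pi_i\min\{\kl(q_-^i,q_+^i),\kl(q_+^i,q_-^i)\}\le2^{24}/W$;
\item if $p\notin B_i$ and $q,q'\in\{q_-^i,q_+^i\}$, then $D(q,q')\le1024\eps$ and
$D(q,p)\ge1025\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
By \eqref{eq:divergence}, for all $q_-<q_+$ and all $p$,
\begin{equation}
  D(q_-,p)+D(q_+,p)\ge\int_{(q_-,q_+)}\min\{v-q_-,\,q_+-v\}\,d\mu(v).
  \label{eq:tent}
\end{equation}

\emph{Step 1: cells at the boundary.} Suppose some heavy cell $I$ containing $0$
or $1$ has $c(I)\ge W/16$. By symmetry, let $I=[0,r]$. Then $r\le2/c(I)\le1/4$. Use
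one problem, with $B_1=[0,1]$, $q_-=0$, and $q_+=2r$. The right side of
\eqref{eq:tent} is at least $\int_Iv\,d\mu>\eps$, which gives (i). Also
$\kl(0,2r)\le4r\le128/W$, which gives (ii). Condition (iii) is vacuous.

We may now assume there is no such cell. The heavy cells containing $0$ or $1$ lie
on two chains, along which costs at least double. Their total cost is then at most
$W/4$.

\emph{Step 2: isolated cells.} Let $3I$ be the interval with the same center as
$I$ and three times its length. Call a heavy cell $I$ \emph{isolated} if $3I$
contains no heavy cell of length $|I|/16$. Assign each heavy cell that is not
isolated to a heavy cell $J$ witnessing this. The cells assigned to $J$ are among
its ancestor $P$ of length $16|J|$ and the two neighbors of $P$. By
Lemma~\ref{lem:cells}(i), they cost at most $7c(P)\le\frac7{16}c(J)$ in total.
Hence the isolated cells cost at least $W/2$. Those containing neither $0$ nor $1$
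cost at least $W/4$.

Divide the latter into eight classes by depth modulo $4$ and parity of the index,
and keep a class of cost at least $W/32$. Any two of its members satisfy
\begin{equation}
  \operatorname{dist}(I,J)\ge\max\{|I|,|J|\}.
  \label{eq:separation}
\end{equation}
For equal lengths this follows from parity. Otherwise, say $|I|\le|J|/16$. If
$I\subseteq3J$, then the cell of length $|J|/16$ containing $I$ is heavy and lies in
$3J$, contradicting isolation. So $I$, being dyadic, misses the interior of $3J$.

\emph{Step 3: one problem for each cell.} For a member $I$ of length $r$, put
$q_\pm=p_I\pm r$. The right side of \eqref{eq:tent} is at least
$\frac r2\mu(I)>\eps/2$, which gives (i). The interval $[q_-,q_+]$ is a union of
$32$ light cells of length $r/16$, none containing $0$ or $1$. So
$\mu([q_-,q_+])\le512\eps/r$, and \eqref{eq:divergence} gives
$D(q_\pm,q_\mp)\le1024\eps$. Since $p_I\ge3r/2$, we have $q_-\ge p_I/3$, and
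\[
  \kl(q_+,q_-)\le\frac{(2r)^2}{q_-(1-q_-)}\le\frac{12r^2}{s_I}=\frac{48}{c(I)}.
\]

\emph{Step 4: thinning.} List the members from left to right as $I_1,I_2,\dots$,
and let $R=2050$. Keep the indices in a residue class modulo $2R+1$ whose total
cost $W'$ is largest. Then $W'\ge W/(32\cdot4101)\ge2^{-18}W$. Setting
$\pi_i=c(I_i)/W'$ for the kept indices gives (ii).

For consecutive kept indices $i$ and $i+2R+1$, cut $[0,1]$ at a point strictly
between $I_{i+R}$ and $I_{i+R+1}$. Let $B_i$ be the piece containing $I_i$. If
$p\notin B_i$ and $q\in\{q_-^i,q_+^i\}$, then at least $R$ members $J$ lie strictly
between $q$ and $p$. By \eqref{eq:separation}, each has distance at least $|J|/2$
from $q$, so it contributes at least $|J|\mu(J)/2>\eps/2$ to \eqref{eq:divergence}.
Hence $D(q,p)\ge1025\eps$, which completes (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We begin offline, and may assume $\rho_\ell(m/d)>0$. Take
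$0<\eps<\rho_\ell(2^{25}m/d)$. Then $W_\ell(\eps)>2^{25}m/d$, so
Lemma~\ref{lem:hard} applies.

Draw independent uniform sign vectors $\sigma_i\in\{-,+\}^d$, one for each $i$.
Under $\cD_\sigma$, the context $x_{ij}=(q_-^i,q_+^i,j)$ has probability $\pi_i/d$
and its label has mean $q^i_{\sigma_{ij}}$. Use the swap rule
$\phi_\sigma(p)=h_{\sigma_i}$ for $p\in B_i$.

Suppose the learner predicts $p$ at $x_{ij}$, and let $q=q^i_{\sigma_{ij}}$. If
$p\in B_i$, the comparator predicts $q$, and the learner's conditional excess loss
is $D(q,p)$. If $p\notin B_i$, the comparator still predicts $q_-^i$ or $q_+^i$, and
the excess is at least $\eps$ by (iii). In both cases the excess is at least
$f^i_{\sigma_{ij}}(p)$, where
\[
  f_\pm^i(p)=\min\{D(q_\pm^i,p),\eps\}\ge0.
\]
By (i), $f_-^i+f_+^i\ge\eps/2$ everywhere.

Fix all signs except $\sigma_{ij}$. By (ii), the two resulting laws of the sample
have divergence at most $2^{24}m/(dW_\ell(\eps))\le1/2$ in one of the two
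directions. By Pinsker's inequality, the two laws $P_-,P_+$ of the prediction at
$x_{ij}$ are within total variation distance $1/2$. Therefore
\[
  \frac12\Big(\int f_-^i\,dP_-+\int f_+^i\,dP_+\Big)
  \ge\frac\eps4\int\min\{dP_-,dP_+\}\ge\frac\eps8.
\]
Averaging over $(i,j)$ and the other signs shows that the expected excess against
$\phi_\sigma$ is at least $\eps/8$. Some fixed $\sigma$ attains this. By
Lemma~\ref{lem:cells}(iii), we may take $\eps=4^{-26}\rho_\ell(m/d)$.

Online, use the same construction with $m=T$ and i.i.d.\ examples from
$\cD_\sigma$. The prediction in round $t$ depends on $x_t$, fewer than $T$ earlier
examples, and internal randomness. The rule $\phi_\sigma$ does not depend on $t$. So
each round contributes at least $\eps/8$ on average over $\sigma$, and we sum over
rounds.
\end{proof}

\section{Explicit Rates}
\label{sec:explicit}

We now evaluate $\rho_\ell$. Through Theorem~\ref{thm:main}, each estimate below
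applies both online and offline. Recall the norm $\|\ell\|_*$ from \eqref{eq:norm}.

\begin{theorem}[The $T^{1/3}$ regime and bounded losses]
\label{thm:norm}
Every proper loss satisfies
\[
  \frac12\|\ell\|_*\le\liminf_{n\to\infty}n^{2/3}\rho_\ell(n)
  \le\sup_{n\ge1}n^{2/3}\rho_\ell(n)\le9\|\ell\|_*.
\]
If $|\ell|\le1$, then also $\rho_\ell(n)\le12/\sqrt n$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
Write $s(v)=v(1-v)$.

\emph{Upper bound.} Assume $\|\ell\|_*<\infty$. Let $I$ have length $r$ and let
$v\in I$. If $v\le1/2$, then
\[
  s_I\min\{r,v,1-v\}\le(v+r/2)\min\{r,v\}\le\tfrac32rv\le3r\,s(v),
\]
and the outer inequality holds for $v\ge1/2$ by symmetry. Consequently
\[
  \int_I\frac{\min\{r,v,1-v\}^3}{s(v)^2}\,dv\le\frac{9r^4}{s_I^2}=\frac{144}{c(I)^2}.
\]
H\"older's inequality now gives
$c(I)S_\ell(I)^{3/2}\le12\int_Iw_\ell^{3/2}s\,dv$. The minimal heavy cells have
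disjoint interiors. Summing over them and using Lemma~\ref{lem:cells}(ii), we get
$W_\ell(\eps)\le24(\|\ell\|_*/\eps)^{3/2}$. The bound follows since $24^{2/3}<9$.

\emph{Lower bound.} Suppose the limit inferior is less than $b<\infty$. Then
$W_\ell(\eps_n)\le n$ for $\eps_n=bn^{-2/3}$ along a sequence $n\to\infty$. Fix a
continuous $f\ge0$ with compact support in $(0,1)$. Take $j$ so large that no cell
of depth above $j$ meets both this support and $\{0,1\}$.

Form a tree from the $\eps_n$-heavy cells and all cells of depth at most $j$. Its
frontier costs at most $8n+O_j(1)$. Each frontier cell $J$ that meets the support
has $\mu(J)\le\eps_n/|J|$. By H\"older's inequality,
\[
  \int f\,d\mu\le\eps_n\sum_J\frac{\max_Jf}{|J|}
  \le\eps_n\Big(\sum_Jc(J)\Big)^{2/3}
  \Big(\sum_J|J|\,\frac{\max_Jf^3}{16s_J^2}\Big)^{1/3}.
\]
The cells have length at most $2^{-j}$, so the last sum converges to
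$\int f^3/(16s^2)\,dv$ as $j\to\infty$, uniformly in $n$. Letting $n\to\infty$ and
then $j\to\infty$ gives
\[
  \int f\,d\mu\le2b\,\|fs^{-2/3}\|_{L^3}.
\]
By the duality of $L^3$ and $L^{3/2}$, the measure $\mu$ has a density $w_\ell$ with
$\|w_\ell s^{2/3}\|_{L^{3/2}}\le2b$. This says $\|\ell\|_*\le2b$.

\emph{Bounded losses.} If $|\ell|\le1$, then $|F'|\le2$ and $\mu((0,1))\le4$. A
heavy cell has $c(I)\le|I|^{-2}\le\mu(I)^2/\eps^2$. Each point lies in at most two
minimal heavy cells, so their masses sum to at most $8$. Lemma~\ref{lem:cells}(ii)
gives $W_\ell(\eps)\le128/\eps^2$.
\end{proof}

For an $L$-Lipschitz loss, $F'=\ell(\cdot,0)-\ell(\cdot,1)$ is $2L$-Lipschitz, so
$w_\ell\le2L$ and $\|\ell\|_*\le L$. This recovers the main theorem of
\citet{oko26}. If also $|\ell|\le1$, then
$\|\ell\|_*^{3/2}\le\frac14\sqrt{2L}\int w_\ell\le\sqrt{2L}$. The dependence on $L$
then improves to $L^{1/3}$.

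\begin{example}[A phase transition]
Let $w_\ell(v)=(v(1-v))^{-\alpha}$ with $0\le\alpha<2$. The values $\alpha=0$ and
$\alpha=1$ give the half-Brier and log losses. The value $\alpha=1/2$ gives the
example in \citet{oko26} that has no quadratic-growth constant. As $n\to\infty$,
with constants depending on $\alpha$,
\[
  \rho_\ell(n)\asymp
  \begin{cases}
    n^{-2/3},&\alpha<4/3,\\
    (\log n/n)^{2/3},&\alpha=4/3,\\
    n^{-(2-\alpha)},&\alpha>4/3.
  \end{cases}
\]
To see this, let $x\le1/4$ be a power of two. The interval $[x,2x]$ contains $x/r$
cells of length $r\le x$. Each has stake $\asymp r^2x^{-\alpha}$ and cost
$\asymp x/r^2$. Put $x_0=\eps^{1/(2-\alpha)}$. The heavy cells inside $[x,2x]$ thus
cost $O(x^{2-3\alpha/2}\eps^{-3/2})$. This order is attained when $x$ exceeds a
large multiple of $x_0$, and there are no such cells when $x$ is below a small
multiple of $x_0$. The heavy cells containing $0$ cost $\asymp1/x_0$, and the right
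half of $[0,1]$ is symmetric. Summing over $x$ shows that $W_\ell(\eps)$ has order
$\eps^{-3/2}$, $\eps^{-3/2}\log(1/\eps)$, and $1/x_0$ in the three cases. In
particular, every exponent in $[1/3,1)$ is the swap-regret exponent of some proper
loss.
\end{example}

\section{All Proper Losses at Once}
\label{sec:universal}

Write $\ell'\preceq\ell$ if both losses are proper and $\mu_{\ell'}\le\mu_\ell$. For
a learner with finitely many prediction values, define the swap omniprediction
regret for the losses dominated by $\ell$ as
\[
  \SwapOmni_T(\ell,\cH)=\sum_p\ \sup_{\ell'\preceq\ell,\ h\in\cH}\
  \sum_{t:\,p_t=p}\big[\ell'(p,y_t)-\ell'(h(x_t),y_t)\big].
\]
Define $\SwapOmni_\cD$ by replacing the inner sum with the expectation restricted
to the event that $p$ is predicted. These quantities are at least $\SwapReg_T$ and
$\SwapAgn_\cD$, respectively.

\begin{theorem}[One learner for all proper losses]
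\label{thm:universal}
There are universal constants $C,C_1$ such that the following holds for every
finite $\cH$ and $\delta\in(0,1)$.
\begin{enumerate}[label=(\alph*)]
\item Suppose each $h\in\cH$ takes values in a known set of at most $K$ points, and
\[
  \Lambda=\big\lceil C_1\big(\log(|\cH|/\delta)+\log(2T)\log(2K)\big)\big\rceil\le T.
\]
One online learner satisfies, with probability at least $1-\delta$,
\[
  \SwapOmni_T(\ell,\cH)\le CT\rho_\ell(T/\Lambda)
  \quad\text{for every proper loss }\ell.
\]
\item Make no assumption on the values of the hypotheses, and suppose
\[
  \Lambda=\big\lceil C_1\big(\log(|\cH|/\delta)+\log^2(2m)\big)\big\rceil\le m.
\]
One offline learner using $2m$ examples satisfies, with probability at least
$1-\delta$,
\[
  \SwapOmni_\cD(\ell,\cH)\le C\rho_\ell(m/\Lambda)
  \quad\text{for every proper loss }\ell.
\]
\end{enumerate}
\end{theorem}

Lemma~\ref{lem:cells}(iii) gives $\rho_\ell(n/k)\le4k^2\rho_\ell(n)$ for
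$1\le k\le n$. At constant confidence, these bounds are therefore within a
polylogarithmic factor of Theorem~\ref{thm:main}. They are within a constant factor
when $\log|\cH|$ is the dominant term of $\Lambda$.

\subsection{Monotone tests as averages of staircases}

Let $j_0=3+\lceil\log_2T\rceil$ and $V=\{0\}\cup\{\pm2^{-j}:3\le j\le j_0\}$.

\begin{lemma}[Staircase rounding]
\label{lem:staircase}
For every nondecreasing $g:[0,1]\to[-\frac18,\frac18]$, there is a random
nondecreasing $\tilde g:[0,1]\to V$ such that, for all $I,z,y$,
\[
  \xi_I(g(z),y)-8s_Ig(z)^2\le\E\,\xi_I(\tilde g(z),y)+1/T.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:staircase}]
Draw one uniform $U\in(0,1)$. If $g(z)\in V$, keep it. Otherwise $g(z)$ lies between
consecutive points $a<b$ of $V$. Round it to $b$ if $g(z)>a+U(b-a)$, and to $a$ if
not. For each $U$, this rounding is monotone. It is unbiased, and
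$b-a\le\max\{|g(z)|,2^{-j_0}\}$. Hence
\[
  \E\,\xi_I(\tilde g(z),y)=\xi_I(g(z),y)-8s_I\operatorname{Var}\tilde g(z)
  \ge\xi_I(g(z),y)-8s_I\big(g(z)^2+4^{-j_0}\big),
\]
and $8s_I4^{-j_0}\le1/T$.
\end{proof}

\subsection{Assembling the simultaneous bound}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
\emph{Online statement.} Let $\cG$ consist of the tests $\tilde g\circ h$ with
$h\in\cH$ and $\tilde g:[0,1]\to V$ nondecreasing. On the $K$ values of $h$, the
function $\tilde g$ is determined by how many of them it sends to each point of
$V$. So, for large enough $C_1$,
\[
  \log|\cG|\le\log|\cH|+|V|\log(K+1)\le\Lambda.
\]
Run Algorithm~\ref{alg:main} with $\cG_I=\cG$ and $\theta_I=1$. We have
$|\cT|\le c(\cT)\le9T$. By \eqref{eq:budget} and Markov's inequality, with
probability at least $1-\delta/2$ all $I\in\cT$ satisfy
$Z_I\le18T/\delta\le e^\Lambda$. On this event, every test in $\cG$ has total score
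at most $5\Lambda$ at every cell. The event does not refer to any loss.

Now fix $I\in\cT$, $h\in\cH$, and $\ell'\preceq\ell$. Apply
Lemma~\ref{lem:growth} to $\ell'$ and Lemma~\ref{lem:staircase} to $g_{\ell',I}$.
Since $M_I(\ell')\le M_I(\ell)$,
\[
  \sum_{t:\,p_t=p_I}\big[\ell'(p_I,y_t)-\ell'(h(x_t),y_t)\big]
  \le400M_I(\ell')\big(\E_{\tilde g}\,\Xi_I(\tilde g\circ h)+1\big)
  \le2400\Lambda M_I(\ell).
\]
Sum over $I\in\cT$ and apply Lemma~\ref{lem:tree} with $n=T/\Lambda$.

\emph{Offline statement.} Let $X_1',\dots,X_m'$ be the first $m$ contexts. We use
the $\eps$-net theorem for intervals \citep{hw87,behw89}: for $m$ i.i.d.\ real
random variables, with probability at least $1-\delta'$, every interval that
contains none of them has probability $O(\log(2m/\delta')/m)$. By a union bound,
with probability at least $1-\delta/2$ the following holds for all $h\in\cH$. Every
interval $B$ that contains no $h(X_t')$ has $\Pr[h(X)\in B]\le\Lambda/m$.

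For a given $h$, let $\hat z$ be the largest element of
$\{0,h(X_1'),\dots,h(X_m')\}$ that is at most $z$. Let $\hat h$ be $h$ followed by
this rounding. For nondecreasing $g:[0,1]\to[-\frac18,\frac18]$ and any $u$, the set
$\{z:g(\hat z)\le u<g(z)\}$ is an interval containing no $h(X_t')$. Integrating over
$u\in[-\frac18,\frac18]$ gives, for all such $g$ at once,
\begin{equation}
  \E\big|g(h(X))-g(\hat h(X))\big|\le\frac\Lambda{4m}.
  \label{eq:net}
\end{equation}

Condition on the first half of the sample. Run the learner of part (a) on the
second half, with the class $\{\hat h:h\in\cH\}$, $K=m+1$, and the $\Lambda$ of part
(b). Return its historical predictor. By Theorem~\ref{thm:offline} and the argument
above, with probability at least $1-\delta/2$ we have
$\Xi_I^\cD(\tilde g\circ\hat h)\le5\Lambda$ for all $I\in\cT$, $h$, and $\tilde g$.

The map $u\mapsto\xi_I(u,y)-8s_Iu^2$ is $2$-Lipschitz on $[-\frac18,\frac18]$. Apply
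Lemma~\ref{lem:growth}, replace $h$ by $\hat h$ using \eqref{eq:net}, and apply
Lemma~\ref{lem:staircase}. For all $\ell'\preceq\ell$ this gives
\[
  m\,\E\big[\1\{p=p_I\}\big(\ell'(p,Y)-\ell'(h(X),Y)\big)\big]
  \le400M_I(\ell)\big(\Lambda/2+5\Lambda+1\big).
\]
Sum over $I\in\cT$, apply Lemma~\ref{lem:tree}, and divide by $m$.
\end{proof}

\subsection{Real-valued hypotheses online}

By the impossibility theorem of \citet{llr26}, part (a) cannot extend to all
real-valued classes and all proper losses together. It does extend to every loss
that admits the $T^{1/3}$ rate.

\begin{corollary}[All losses of finite norm]
\label{cor:mixable}
Let $\cH$ be any finite class and let $\delta\in(0,1)$. Put
$\Lambda_0=\log(|\cH|/\delta)+\log^2(2T)$ and suppose $T\ge C\Lambda_0$. One online
learner satisfies, with probability at least $1-\delta$,
\[
  \SwapOmni_T(\ell,\cH)\le C\|\ell\|_*\,T^{1/3}\Lambda_0^{2/3}
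  \quad\text{for every proper loss }\ell.
\]
In particular, for every $\beta>0$, its swap omniprediction regret for the family
of all $\beta$-mixable proper losses is $O(\beta^{-1}T^{1/3}\Lambda_0^{2/3})$. For
the family of all $L$-Lipschitz proper losses it is $O(LT^{1/3}\Lambda_0^{2/3})$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:mixable}]
Round each hypothesis toward $1/2$ to a multiple of $1/(2T^3)$. Suppose $z$ is
rounded to $\hat z$ with $z\le\hat z\le1/2$; the other case is symmetric. Let
$\ell'\preceq\ell$ with $\|\ell\|_*<\infty$. Rounding does not increase
$\ell'(\cdot,1)$. By \eqref{eq:schervish} and H\"older's inequality, it increases
$\ell'(\cdot,0)$ by at most
\[
  2\int_z^{\hat z}w_\ell(v)\,v(1-v)\,dv\le2\|\ell\|_*(\hat z-z)^{1/3}\le\frac{2\|\ell\|_*}T.
\]
So the regret against $\cH$ exceeds the regret against the rounded class by at most
$2\|\ell\|_*$. Apply Theorem~\ref{thm:universal}(a) with $K=2T^3+1$, and then
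Theorem~\ref{thm:norm}.

Every $\beta$-mixable proper loss has a curvature density bounded by
$1/(\beta v(1-v))$; see \citet{llr26}. It is therefore dominated by $\beta^{-1}$
times the log loss, whose norm is $\pi^{2/3}/\beta$. Every $L$-Lipschitz proper loss
is dominated by $L(p-y)^2$.
\end{proof}

\section{Discussion and Open Problems}

For a known loss, Theorem~\ref{thm:main} leaves only the numerical constants, which
we have not optimized. For an unknown loss, we do not know whether the additive
$\log^2m$ term in Theorem~\ref{thm:universal}(b) can be removed. It matters only
for small classes. Our rates are also worst-case over classes of a given size, and
a particular class may be easier. A characterization for each pair of loss and
class, including infinite classes, remains open. Finally, our algorithm enumerates
$\cH$, and it would be useful to attain $\rho_\ell$ with oracle access instead.

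In summary, the difficulty of swap-agnostic learning under a proper loss is the
total cost of the testing problems that matter to that loss. One grid-refinement
rule, which never looks at the loss, is enough to attain this cost for every loss.

\end{document}
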